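\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\ep}{\epsilon}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Worst-Case GHZ Rates of Isometric Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the GHZ capacity of an isometric broadcast channel with two receivers can be when the quantum capacity to each receiver is at most $q>0$. For input dimension $d$ and arbitrary finite output dimensions, we determine the answer to within $1/(2d)$ nats. It lies between $f(q)-1/(2d)$ and $f(q)$ for an explicit function $f$, and truncated Unruh channels give the upper bound. The lower bound comes from an entropy inequality for complex Gaussian matrices with arbitrary covariance. The same inequality gives an asymptotically sharp Page-type bound on the average entanglement in any bipartite subspace. Finally, we show that a universal cloner has exactly the least GHZ capacity among the isometric channels that share its input dimension and ratio of output dimensions, and that give both receivers maximally mixed states on a maximally mixed input.
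\end{abstract}

\IEEEPARstart{A}{}~classical message can be hidden in the correlations between two receivers, by giving one of them a random key and the other the encrypted message. An isometry cannot do the same with an unknown quantum state, as the no-hiding and no-masking theorems show \cite{BP,MPSS}. Yard, Hayden and Devetak \cite{YHD} found a use for information that reaches both receivers. They proved that a common classical message sent through an isometric channel from Alice to Bob and Charlie can be made coherent, so that the three parties generate GHZ states, with no classical communication, at the rate
\begin{equation}
\min\{I(T;B),\,I(T;C)\}. \label{eq:rate}
\end{equation}
Here $T$ labels any ensemble of pure inputs. Smolin, Verstraete and Winter \cite{SVW} had obtained the corresponding rate for distillation from tripartite pure states.

The GHZ capacity can vanish, since the channel might deliver its whole input to Bob. That channel, however, has a large quantum capacity. If neither receiver can be sent much quantum information, how much GHZ entanglement is guaranteed, and which channels are the worst?

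Two special cases suggest the scale of the answer. Suppose first that the channel performs a rank-one measurement on a $d$-dimensional input and coherently copies the outcome to both receivers, so that both quantum capacities vanish. A calculation of Jozsa, Robb and Wootters \cite{JRW} shows that uniformly random inputs then make (\ref{eq:rate}) equal to $\ln d-\sum_{j=2}^d 1/j$. This tends to $1-\gamma$, where $\gamma$ is Euler's constant. Suppose instead that the isometry is onto, with large output dimensions $|B|\geq|C|$. Page's formula \cite{Page,HLW} then gives the rate $|C|/(2|B|)$ to leading order.

Less is known for general isometries. The approximate no-masking bound of Li and Modi \cite{LM} decays with the output dimensions. The weak decoupling duality of Hayden and Winter \cite{HW} has no such dependence, but it concerns the case where one receiver learns almost nothing. The comparison of assisted and unassisted capacities by Wolff \emph{et al.}\ \cite{WBCDT} applies to all channels. When both quantum capacities are bounded, it guarantees each receiver a Holevo capacity of order $(\ln d)^2/d^2$, which vanishes as $d$ grows.

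In Section~\ref{sec:general}, we show that the least GHZ capacity compatible with quantum capacities at most $q>0$ is within $1/(2d)$ of
\begin{equation}
f(q)=\ln(1-t)+(1-t)^2\sum_{n=1}^\infty t^{n-1}\,n\ln n,\qquad t=e^{-q}. \label{eq:f}
\end{equation}
This gives the whole trade-off in the limit of large input dimension. For instance, if neither receiver can be sent more than one qubit per channel use, then in that limit about $0.29$ GHZ states per use are guaranteed, and no more. The asymptotically worst channels are the universal cloners \cite{Werner} and the Unruh channels built from them, whose capacities are known from \cite{BHP,BHTW,JBW}. Our contribution is the matching bound for all other isometric channels. Lieb and Solovej \cite{LS} proved a different extremal statement about cloners, in which the channel is fixed and the input varies.

The proof has three ingredients. The first is Gaussian integration by parts, as used for random matrices in \cite{HT}. The second is Lieb's concavity theorem \cite{Lieb}. The third is a flow that rescales the two outputs, similar in spirit to continuous operator scaling \cite{KLLR}. The flow is what allows the outputs to have arbitrary spectra. In Section~\ref{sec:flat}, we consider channels whose average outputs are maximally mixed. There no flow is needed, and we obtain exact minima in every input dimension.

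\section{Preliminaries}
\subsection{Isometric channels and their capacities}
All Hilbert spaces are finite dimensional. Logarithms are natural, so rates are in nats, and one qubit or one three-qubit GHZ state counts as $\ln 2$. We write $\eta(z)=z\ln z$, so that $H(\rho)=-\tr\eta(\rho)$, and we abbreviate $\ket{\psi}\bra{\psi}$ to $\psi$.

An \emph{isometric broadcast channel} $\CU^{A'\to BC}$ acts as $\rho\mapsto U\rho U^\dagger$ for an isometry $U$. Its input dimension is $d=|A'|$, and $\pi=\one/d$ is the maximally mixed input. The channels to the two receivers are $\CN_B=\tr_C\CU$ and $\CN_C=\tr_B\CU$. In a GHZ generation code, Alice prepares a state of her own system and $n$ channel inputs, and Bob and Charlie each apply a local decoding map to their outputs. The \emph{GHZ capacity} $G(\CU)$ is the supremum of the rates $R$ at which such codes produce $M^{-1/2}\sum_{m=1}^M\ket{m}\ket{m}\ket{m}$, with $M=\lfloor e^{nR}\rfloor$ and with fidelity tending to one.

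Let $\chi(\CN)$ be the Holevo capacity of a channel $\CN$, that is, the maximum mutual information between the label of an input ensemble and the output. We use the following part of the capacity theorem for isometric channels.
\begin{prop}[{\cite[Theorem 5]{YHD}}]\label{prop:yhd}
For every finite ensemble of pure inputs, with label $T$,
\[
\min\{I(T;B),I(T;C)\}\;\leq\; G(\CU)\;\leq\;\sup_n\frac1n\chi(\CN_C^{\otimes n}).
\]
\end{prop}

We also need three facts about single-user channels. First, the quantum capacity $Q$ is at least the coherent information \cite{Dev}. Thus, for every input state,
\begin{equation}
H(B)-H(C)\leq Q(\CN_B),\qquad H(C)-H(B)\leq Q(\CN_C). \label{eq:lsd}
\end{equation}
Second, if $\CN_B$ is degradable, then $Q(\CN_B)$ is the maximum of $H(B)-H(C)$ over inputs \cite{DS}, and this difference is a concave function of the input \cite{MAC}. Third, a measure-and-prepare channel has $Q(\CN)=0$ and satisfies $\chi(\CN^{\otimes n})=n\chi(\CN)$ \cite{Shor}.

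\subsection{The uniform ensemble and Gaussian matrices}
From now on, $T$ labels the \emph{uniform ensemble}, in which the input $\ket\psi$ is a uniformly random unit vector. The uniform measure is a weak limit of finitely supported measures, so the lower bound in Proposition~\ref{prop:yhd} holds for it by continuity. Entropies $H(B)$ and $H(C)$ refer to the input $\pi$. Because the joint output is pure for each $\psi$, we have $H(B|T)=H(C|T)$, and therefore
\begin{equation}
I(T;B)-I(T;C)=H(B)-H(C). \label{eq:diff}
\end{equation}

We identify the vector $\sum_{ij}X_{ij}\ket{i}^B\ket{j}^C$ with the $|B|\times|C|$ matrix $X$. Its reduced states are $XX^\dagger$ and the transpose of $X^\dagger X$. We always write
\[
x=XX^\dagger,\qquad y=X^\dagger X,
\]
and note that these have the same nonzero eigenvalues. By a \emph{Gaussian matrix} we mean $X=\sum_{a=1}^d g_aX_a$, where the $X_a$ are arbitrary fixed matrices and the $g_a$ are independent standard complex Gaussians, with $\E|g_a|^2=1$. To it we associate
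\[
\Phi(K)=\sum_aX_aKX_a^\dagger,\qquad b=\E x=\sum_aX_aX_a^\dagger,\qquad c=\E y=\sum_aX_a^\dagger X_a.
\]

Given a channel, let $X_a$ be the matrix of $U\ket{a}/\sqrt d$. Then $x=R\,\CN_B(\psi)$, where $\ket\psi=g/\|g\|$ is uniform, and $R=\|g\|^2/d$ has mean one and is independent of $\psi$. Hence
\begin{equation}
\tr\eta(b)=-H(B),\qquad \tr\eta(c)=-H(C),\qquad \E\tr\eta(x)=r_d-H(B|T), \label{eq:dictionary}
\end{equation}
where, because $\|g\|^2$ has a gamma distribution,
\[
r_d=\E\eta(R)=\sum_{j=1}^d\frac1j-\gamma-\ln d,\qquad 0<r_d<\frac1{2d}.
\]

\subsection{Two identities}
For an entire function $F$, let $F[z,z']=(F(z)-F(z'))/(z-z')$, with $F[z,z]=F'(z)$. For a matrix $K$ of the same shape as $X$, define
\[
D_F(X;K)=\sum_{i,j}F[x_i,y_j]\,|\bra{i}K\ket{j}|^2,
\]
where $\ket i$ and $\ket j$ run over eigenbases of $x$ and $y$, with eigenvalues $x_i$ and $y_j$. When $F(z)=1-e^{-\lambda z}$, this becomes
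\begin{equation}
D_F(X;K)=\lambda\int_0^1\tr\big[K^\dagger e^{-s\lambda x}Ke^{-(1-s)\lambda y}\big]\,ds. \label{eq:duhamel}
\end{equation}

\begin{lem}[Integration by parts]\label{lem:ibp}
Let $X$ be a Gaussian matrix, and let $F(z)$ be $z^m$ with $m\geq1$ or $1-e^{-\lambda z}$ with $\lambda>0$. Then
\[
\E\tr F(x)=\E\sum_aD_F(X;X_a).
\]
\end{lem}
\noindent\emph{Proof.}
Write $F(z)=zh(z)$. Then $\tr F(x)=\sum_a\bar g_a\varphi_a$, where $\varphi_a=\tr[X_a^\dagger h(x)X]$. For $F(z)=z^m$, the Wirtinger derivative of $\varphi_a$ is
\[
\frac{\partial\varphi_a}{\partial g_a}=\sum_{l=0}^{m-1}\tr\big[X_a^\dagger x^lX_ay^{m-1-l}\big]=D_F(X;X_a).
\]
By power series, $\partial\varphi_a/\partial g_a=D_F(X;X_a)$ holds pointwise for every entire $F$ with $F(0)=0$. The claim now follows from the Gaussian identity $\E\bar g_a\varphi_a=\E\,\partial\varphi_a/\partial g_a$. That identity applies because $\varphi_a$ and its first derivatives grow at most polynomially. In the exponential case, this is seen from $h(x)=\int_0^\lambda e^{-sx}ds$ and $x\geq 0$. \qed

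\vspace{.05in}
The second identity recovers entropy from an average over scales. Let $h$ be continuous on $[0,\infty)$, with $h(z)=h_0z+O(z^2)$ near zero and $h(z)=O(\ln z)$ at infinity. Put $M(h)=\int_0^\infty\big(h(\lambda)-h_0\lambda1_{\lambda<1}\big)\lambda^{-2}d\lambda$. A change of variables gives, for $z\geq0$,
\begin{equation}
\int_0^\infty\big(h(\lambda z)-h_0\lambda z1_{\lambda<1}\big)\frac{d\lambda}{\lambda^2}=M(h)\,z-h_0\,\eta(z). \label{eq:mellin}
\end{equation}
The integral of the absolute value is $O(z+|\eta(z)|)$, which justifies the exchanges with sums and expectations made below.

\section{Least GHZ capacity of isometric channels}\label{sec:general}
For $d\geq2$ and $q>0$, let $G_d(q)$ be the infimum of $G(\CU)$ over all isometric broadcast channels with input dimension $d$ such that
\[
Q(\CN_B)\leq q\qquad\text{and}\qquad Q(\CN_C)\leq q.
\]
The output dimensions may be any finite numbers. Our main result is the following.

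\begin{theo}\label{theo:main}
For every $d\geq2$ and $q>0$, with $f$ as in (\ref{eq:f}),
\[
f(q)-\frac1{2d}\;<\;f(q)-r_d\;\leq\;G_d(q)\;<\;f(q).
\]
In particular, $G_d(q)\to f(q)$ uniformly in $q$ as $d\to\infty$.
\end{theo}

The function $f$ has a simple probabilistic form. If $n\geq1$ is geometric, with probabilities $(1-t)t^{n-1}$, then $Y=(1-t)n$ has mean one and $f(q)=\E\eta(Y)$. As $q\to0$, the variable $Y$ becomes exponential and $f(q)\to1-\gamma$, in agreement with the measurement channels of the introduction. As $q\to\infty$, we have $f(q)\sim(2\ln2-1)e^{-q}$.

The lower bound in Theorem~\ref{theo:main} is achieved by the uniform ensemble on a single use of the channel. It follows from the next theorem, which is proved in Section~\ref{sec:lower}.

\begin{theo}\label{theo:entropy}
For every $q>0$ there is a number $\theta\in(0,1)$, depending only on $q$, such that every isometric broadcast channel with input dimension $d$ satisfies
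\begin{equation}
H(B|T)\leq\theta H(B)+(1-\theta)H(C)-\theta q-f(q)+r_d. \label{eq:entropy}
\end{equation}
In particular, if $H(B)-H(C)\leq q$, then $I(T;C)\geq f(q)-r_d$.
\end{theo}

Since $H(B|T)$ is the average entanglement in the range of $U$, we also obtain a bound for arbitrary subspaces.

\begin{cor}\label{cor:page}
Let $m>n$. The average entanglement entropy of a uniformly random unit vector in any $d$-dimensional subspace of $\bC^m\otimes\bC^n$ is at most
\[
\ln n-f\big(\ln(m/n)\big)+r_d.
\]
For each $q>0$, there are subspaces with $d\to\infty$ and $m/n\to e^q$ in which every unit vector has entanglement entropy $\ln n-f(q)+o(1)$.
\end{cor}

\subsection{A comparison inequality for Gaussian matrices}\label{sec:comparison}
We will not bound the entropy directly. We first bound the expected trace of
\[
\Ein(z)=\int_0^z\frac{1-e^{-s}}{s}\,ds,
\]
and then apply (\ref{eq:mellin}). This function is chosen because rescaling $X$ on either side changes $\tr\Ein(x)$ by terms in $e^{-x}$ and $e^{-y}$, and the same exponentials appear in (\ref{eq:duhamel}).

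We begin with some scalar functions. Fix $q>0$, and put $t=e^{-q}$ and $\kappa=t/(1-t)$. For $z\geq0$, define
\begin{align*}
u(z)&=\int_0^1(1-s)e^{-sz}\,ds, & v(z)&=\int_0^1(1-s)e^{sz}\,ds,\\
p_B(z)&=\frac{e^z}{(\kappa+1)e^z-\kappa}, & p_C(z)&=\frac{1}{(\kappa+1)e^z-\kappa},
\end{align*}
and $\mu=p_Bp_C$. Thus $u$ decreases to zero, $v$ increases, $p_B'=-\kappa\mu$ and $p_C'=-(\kappa+1)\mu$. Next, let
\[
\alpha(z)=\kappa\int_z^\infty u\mu,\qquad \beta(z)=(\kappa+1)\int_z^\infty v\mu,\qquad w(z)=\sqrt{u(z)\beta(z)}.
\]
The logarithmic mean $L=\int_0^1p_B^sp_C^{1-s}ds=(p_B-p_C)/z$ has partial derivatives $u$ and $v$ with respect to $p_B$ and $p_C$. So $L$ and $\alpha+\beta$ have the same derivative in $z$, and both vanish at infinity. Together with Euler's relation for $L$ and a direct calculation, this gives
\begin{equation}
\alpha+\beta=L=up_B+vp_C,\qquad 1-p_B=\kappa zL,\qquad 1-p_C=(\kappa+1)zL. \label{eq:ids}
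\end{equation}
In particular, $\alpha(0)+\beta(0)=1$. Finally, set
\[
\hat\alpha(z)=\int_0^z\alpha\Big(\frac s\kappa\Big)ds,\qquad \hat\beta(z)=\int_0^z\beta\Big(\frac s{\kappa+1}\Big)ds.
\]

\begin{lem}[Comparison]\label{lem:comparison}
Every Gaussian matrix satisfies
\[
\E\tr\Ein(x)\leq\tr\hat\alpha(b)+\tr\hat\beta(c).
\]
\end{lem}

The proof uses two auxiliary results. The second is a scalar inequality, proved in the Appendix.

\begin{prop}[Lieb's concavity theorem \cite{Lieb}]\label{prop:lieb}
For any matrix $K$ and any $0\leq s\leq1$, the function $(P,P')\mapsto\tr[K^\dagger P^sKP'^{\,1-s}]$ is jointly concave on pairs of positive definite matrices.
\end{prop}

\begin{lem}\label{lem:scalar}
For all $\ep,\delta>0$, the quantity
\begin{align*}
\Delta(\ep,\delta)={}&\big(\alpha(\ep)+\beta(\delta)\big)\big(1+(\kappa+1)\delta v(\delta)\big)+\kappa\ep\,\alpha(\ep)u(\delta)\\
&+\kappa\ep\big(2w(\delta)w(\ep)-w(\ep)^2\big)-u(\delta)-v(\delta)
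\end{align*}
is nonnegative.
\end{lem}

\noindent{\bf Proof of Lemma~\ref{lem:comparison}.}
Write $\bar b=b/\kappa$ and $\bar c=c/(\kappa+1)$, and define the positive semidefinite matrices
\[
W_B=\Phi\big(u(\bar c)\big),\qquad W_C=c\,v(\bar c).
\]
Let the coefficient matrices evolve by
\begin{equation}
\dot X_a=-\tfrac12\big(X_a+W_BX_a+X_aW_C\big), \label{eq:flow}
\end{equation}
where $\Phi$, $b$, $c$, $W_B$ and $W_C$ are always computed from the current $X_a$. The vector field is smooth, since $u$ and $v$ are entire. Moreover,
\[
\tr\dot b=-\tr b-\tr W_Bb-\tr W_Cc\leq-\tr b.
\]
Hence the solution exists for all positive times and tends to zero. So do the two quantities
\[
J=\E\tr\Ein(x),\qquad V=\tr\hat\alpha(b)+\tr\hat\beta(c).
\]
We will show that
\begin{equation}
-\dot J\;\leq\;\tr W_B+\tr W_C\;\leq\;-\dot V. \label{eq:sandwich}
\end{equation}
Integrating over all positive times then gives $J\leq V$ at time zero, as required.

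For the first inequality in (\ref{eq:sandwich}), consider
\[
\Lambda(P,P')=\sum_a\int_0^1\tr\big[X_a^\dagger P^sX_aP'^{\,1-s}\big]\,ds.
\]
This function is homogeneous of degree one, and it is concave by Proposition~\ref{prop:lieb}. It is therefore bounded above by its differential at any positive definite point. We take the point $(\one,e^{-\bar c})$. There, the derivative in the first argument, in the direction $P$, is
\[
\int_0^1s\tr\big[P\,\Phi(e^{-(1-s)\bar c})\big]\,ds=\tr PW_B.
\]
For the second argument, note that $\Lambda(\one,P')=\int_0^1\tr[cP'^{\,1-s}]\,ds$ and that $c$ commutes with $e^{-\bar c}$. The derivative in the direction $P'$ is thus
\[
\int_0^1(1-s)\tr\big[c\,e^{s\bar c}P'\big]\,ds=\tr P'W_C.
\]
Hence $\Lambda(P,P')\leq\tr PW_B+\tr P'W_C$. By Lemma~\ref{lem:ibp} and (\ref{eq:duhamel}),
\begin{equation}
\E\tr(\one-e^{-x})=\E\Lambda(e^{-x},e^{-y})\leq\E\tr e^{-x}W_B+\E\tr e^{-y}W_C. \label{eq:stein}
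\end{equation}
Under the flow, $-\dot x=x+\frac12(W_Bx+xW_B)+XW_CX^\dagger$. We also have $x\Ein'(x)=\one-e^{-x}$ and $X^\dagger\Ein'(x)X=\one-e^{-y}$. These matrices are bounded, so we may differentiate under the expectation to get
\[
-\dot J=\E\tr(\one-e^{-x})+\E\tr(\one-e^{-x})W_B+\E\tr(\one-e^{-y})W_C.
\]
By (\ref{eq:stein}), this is at most $\tr W_B+\tr W_C$.

For the second inequality in (\ref{eq:sandwich}), take spectral decompositions $\bar b=\sum_i\ep_i\Pi_i$ and $\bar c=\sum_j\delta_j\Pi'_j$. For a function $h$ of two variables, write
\[
\langle h(\ep,\delta)\rangle=\sum_{i,j}h(\ep_i,\delta_j)\tr\big[\Pi_i\Phi(\Pi_j')\big].
\]
The weights in this sum are nonnegative, and they vanish unless $\ep_i,\delta_j>0$. In this notation, $\tr W_B+\tr W_C=\langle u(\delta)+v(\delta)\rangle$. Substituting (\ref{eq:flow}) into $\dot V=\tr\alpha(\bar b)\dot b+\tr\beta(\bar c)\dot c$ gives
\begin{align}
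-\dot V&=\tr\alpha(\bar b)b+\tr\alpha(\bar b)bW_B+\tr\alpha(\bar b)\Phi(W_C)
+\tr\beta(\bar c)c+\tr\beta(\bar c)cW_C+\tr W_B\Phi(\beta(\bar c))\nonumber\\
&=\Big\langle\big(\alpha(\ep)+\beta(\delta)\big)\big(1+(\kappa+1)\delta v(\delta)\big)+\kappa\ep\,\alpha(\ep)u(\delta)\Big\rangle
+\tr\big[\Phi(u(\bar c))\,\Phi(\beta(\bar c))\big]. \label{eq:Vdot}
\end{align}
To bound the last term, let $\tau_{jl}=\tr[\Phi(\Pi_j')\Phi(\Pi_l')]$. These numbers are nonnegative and symmetric in $j$ and $l$, so
\begin{align*}
\tr\big[\Phi(u(\bar c))\,\Phi(\beta(\bar c))\big]
&=\sum_{j,l}\tau_{jl}\,\frac{u(\delta_j)\beta(\delta_l)+u(\delta_l)\beta(\delta_j)}2\\
&\geq\tr\big[\Phi(w(\bar c))^2\big]\\
&\geq2\tr\big[\Phi(w(\bar c))\,b\,w(\bar b)\big]-\tr\big[b^2w(\bar b)^2\big]\\
&=\big\langle\kappa\ep\big(2w(\delta)w(\ep)-w(\ep)^2\big)\big\rangle.
\end{align*}
The second line is the inequality of arithmetic and geometric means, and the third is $\tr[(\Phi(w(\bar c))-bw(\bar b))^2]\geq0$. Combining this with (\ref{eq:Vdot}) and Lemma~\ref{lem:scalar}, we conclude that
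\[
-\dot V-\tr W_B-\tr W_C\geq\langle\Delta(\ep,\delta)\rangle\geq0.
\]
This establishes (\ref{eq:sandwich}). \qed

\subsection{Lower bound for arbitrary channels}\label{sec:lower}
\noindent{\bf Proof of Theorem~\ref{theo:entropy}} (Entropy inequality).
Set $\theta=\alpha(0)$, so that $1-\theta=\beta(0)$ and both are positive. By (\ref{eq:ids}), $\alpha$ and $\beta$ are $O(1/z)$ at infinity. Therefore (\ref{eq:mellin}) applies to $\Ein$, $\hat\alpha$ and $\hat\beta$, with $h_0=1$, $\theta$ and $1-\theta$ respectively.

Let $X$ be the Gaussian matrix of the channel, so that $\E\tr x=\tr b=\tr c=1$. Applying Lemma~\ref{lem:comparison} to $\sqrt\lambda X$ gives
\[
\E\tr\Ein(\lambda x)\leq\tr\hat\alpha(\lambda b)+\tr\hat\beta(\lambda c).
\]
Subtract $\lambda1_{\lambda<1}$ from both sides and integrate against $d\lambda/\lambda^2$. By (\ref{eq:mellin}), the result is
\begin{equation}
\E\tr\eta(x)\geq\theta\tr\eta(b)+(1-\theta)\tr\eta(c)+M_0, \label{eq:gauss}
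\end{equation}
where $M_0=M(\Ein)-M(\hat\alpha)-M(\hat\beta)$.

To evaluate $M_0$, we use the scalar identity
\begin{equation}
(1-t)^2\sum_{n=1}^\infty t^{n-1}\Ein(n\lambda)=\frac{\hat\alpha(\kappa\lambda)}{\kappa}+\frac{\hat\beta((\kappa+1)\lambda)}{\kappa+1}. \label{eq:scalarid}
\end{equation}
It holds because both sides vanish at $\lambda=0$ and both have derivative
\[
\frac{(1-t)(e^\lambda-1)}{\lambda(e^\lambda-t)}=L(\lambda).
\]
Since $(1-t)^2\sum_nnt^{n-1}=1$, the same subtraction and integration turn (\ref{eq:scalarid}) into
\[
M_0=(1-t)^2\sum_{n=1}^\infty t^{n-1}n\ln n-\theta\ln\kappa-(1-\theta)\ln(\kappa+1)=f(q)+\theta q.
\]
The last step uses $\kappa+1=1/(1-t)$ and $(\kappa+1)/\kappa=e^q$. Inserting this and (\ref{eq:dictionary}) into (\ref{eq:gauss}) proves (\ref{eq:entropy}). Finally, $I(T;C)=H(C)-H(B|T)$, so (\ref{eq:entropy}) can be rewritten as
\[
I(T;C)\geq f(q)-r_d+\theta\big(q-H(B)+H(C)\big).
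\]
This gives the second statement. \qed

\vspace{.1in}
\noindent{\bf Proof of Theorem~\ref{theo:main}} (Lower bound).
If both quantum capacities are at most $q$, then $|H(B)-H(C)|\leq q$ by (\ref{eq:lsd}). Apply Theorem~\ref{theo:entropy} once as stated and once with the receivers exchanged. It shows that $I(T;C)$ and $I(T;B)$ are both at least $f(q)-r_d$. By Proposition~\ref{prop:yhd}, so is $G(\CU)$. \qed

\subsection{Upper bound from cloning and Unruh channels}\label{sec:upper}
The structure of the channels in this subsection is well known \cite{Werner,BHP,BHTW,JBW}. We include the short calculations that we need.

Let $\Sym^k$ be the $k$-particle subspace of the bosonic Fock space over $\bC^d$. Its dimension is $D_k=\binom{k+d-1}{d-1}$. Let $a_\psi^\dagger$ be the creation operator of the mode $\ket\psi$. For $k\geq1$, the \emph{universal cloner} $\CU_k$ sends $\ket\psi$ to the vector whose matrix is
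\[
Z_k^{-1/2}a_\psi^\dagger\colon\Sym^{k-1}\to\Sym^k,\qquad Z_k=\frac{kD_k}{d}=\frac{(k+d-1)D_{k-1}}d.
\]
Bob holds the $k$ clones and Charlie holds the environment. On input $\pi$ both outputs are maximally mixed, and their entropies differ by
\[
q_k=\ln\frac{D_k}{D_{k-1}}=\ln\frac{k+d-1}k.
\]
On any pure input, Charlie's state has eigenvalues $(m_1+1)/Z_k$, indexed by the occupation vectors $m=(m_1,\dots,m_d)$ with sum $|m|=k-1$. Thus $I(T;C)$ equals
\begin{equation}
\chi_k=\frac1{D_{k-1}}\sum_{|m|=k-1}\eta\Big(\frac{d(m_1+1)}{k+d-1}\Big). \label{eq:chik}
\end{equation}
Both $q_k$ and $\chi_k$ lie in $[0,\ln d]$. Given a finitely supported probability distribution $\omega$ on the positive integers, let $\CU_\omega$ be the channel whose isometry is $\sum_k\sqrt{\omega_k}\,U_k$. Here different values of $k$ occupy orthogonal subspaces of $B$, and also of $C$.

\begin{lem}\label{lem:cloners}
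The channel $\CU_\omega$ has $Q(\CN_C)=0$, $Q(\CN_B)=\sum_k\omega_kq_k$ and $G(\CU_\omega)=\sum_k\omega_k\chi_k$.
\end{lem}
\noindent\emph{Proof.}
Both outputs are block diagonal in $k$. The identity on $\Sym^k$ is $D_k\int\phi^{\otimes k}d\phi$, where $d\phi$ is the uniform measure. So Charlie's state in block $k$ is the transpose of
\[
\frac{a_\psi a_\psi^\dagger}{Z_k}=d\int|\langle\phi|\psi\rangle|^2\,\phi^{\otimes(k-1)}\,d\phi.
\]
Hence $\CN_C$ is a measure-and-prepare channel, and $Q(\CN_C)=0$. If Bob reads $k$ and measures the POVM $D_k\phi^{\otimes k}d\phi$, his outcome has the same density $d|\langle\phi|\psi\rangle|^2$. He can therefore prepare Charlie's state, so $\CN_B$ is degradable.

The two output entropies are invariant under unitaries on the input. By concavity, both $H(B)-H(C)$ and $H(C)$ are then largest at $\pi$. It follows that $Q(\CN_B)=\sum_k\omega_kq_k$ and $\chi(\CN_C)=I(T;C)=\sum_k\omega_k\chi_k$. Since $\chi(\CN_C)$ is additive and $I(T;B)\geq I(T;C)$ by (\ref{eq:diff}), the two bounds in Proposition~\ref{prop:yhd} coincide. \qed

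\vspace{.1in}
\noindent{\bf Proof of Theorem~\ref{theo:main}} (Upper bound).
With $t=e^{-q}$, the Unruh channel corresponds to the weights
\[
\omega_k=(1-t)^{d+1}t^{k-1}Z_k,\qquad k\geq1.
\]
Let $m_1,\dots,m_d\geq0$ be independent, with probabilities $(1-t)t^{m_a}$. Put $Y_a=(1-t)(m_a+1)$, and let $\bar Y$ be the average of the $Y_a$. Then $\omega_k=\E[\bar Y1_{|m|=k-1}]$, so the weights sum to one. By (\ref{eq:chik}) and the symmetry among the $Y_a$,
\[
\sum_k\omega_k\chi_k=\E\Big[Y_1\ln\frac{Y_1}{\bar Y}\Big]=f(q)-\E\eta(\bar Y)<f(q).
\]
The inequality is strict because $\bar Y$ has mean one and is not constant. Next, the two expressions for $Z_k$ give
\[
\omega_ke^{q_k}=(1-t)^{d+1}t^{k-1}\,\frac{(k+d-1)D_k}d<\frac{\omega_{k+1}}t.
\]
By Jensen's inequality, $\sum_k\omega_kq_k\leq\ln\sum_k\omega_ke^{q_k}<q$.

Because $q_k$ and $\chi_k$ are bounded, both strict inequalities persist when $\omega$ is truncated at a large enough $k$ and renormalized. Lemma~\ref{lem:cloners} then gives a channel with finite output dimensions, both quantum capacities below $q$, and GHZ capacity below $f(q)$. \qed

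\vspace{.1in}
\noindent{\bf Proof of Corollary~\ref{cor:page}.}
Apply (\ref{eq:entropy}) to the inclusion map of the subspace, with $q=\ln(m/n)$, and use $H(B)\leq\ln m$ and $H(C)\leq\ln n$. This gives the bound.

For the second statement, take the range of $U_k$, with $d\to\infty$ and $k/d\to\kappa$. Then $D_k/D_{k-1}\to e^q$, and every unit vector has entanglement entropy $\ln D_{k-1}-\chi_k$. Under the uniform distribution in (\ref{eq:chik}), the event $m_1=j$ has probability $\binom{k-j+d-3}{d-2}/D_{k-1}$, which tends to $(1-t)t^j$. Also, $\E m_1(m_1-1)=2(k-1)(k-2)/(d(d+1))$ stays bounded. By uniform integrability, $\chi_k\to f(q)$. \qed

\section{Exact minima for channels with maximally mixed outputs}\label{sec:flat}
Call an isometric broadcast channel \emph{flat} if $\CN_B(\pi)$ and $\CN_C(\pi)$ are both maximally mixed. By Schur's lemma, this includes every channel that is covariant under a group acting irreducibly on each output. Within this class, the error term $r_d$ can be removed at the dimension ratios where cloners exist.

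\begin{theo}\label{theo:flat}
Let $d\geq2$ and $k\geq1$ be integers. Every flat isometric broadcast channel $\CU$ with input dimension $d$ and $|B|/|C|=(k+d-1)/k$ satisfies
\[
G(\CU)\geq G(\CU_k)=\chi_k.
\]
\end{theo}

\noindent{\bf Proof of Theorem~\ref{theo:flat}} (Optimality of cloners).
Let $X(\phi)$ be the matrix of $U\ket\phi$, multiplied by a constant chosen so that, for any orthonormal basis $\{\ket{\phi_a}\}$, the matrices $X_a=X(\phi_a)$ satisfy
\begin{equation}
\sum_aX_aX_a^\dagger=k\one,\qquad\sum_aX_a^\dagger X_a=(k+d-1)\one. \label{eq:flat}
\end{equation}
For the cloner, $X(\phi)=a_\phi^\dagger$. In this proof $X=X(\psi)$, where $\psi$ is uniform on the unit sphere. We will show that the cloner minimizes the Laplace transform
\[
\ell(\lambda)=\frac1{|C|}\E\tr e^{-\lambda y}
\]
for every $\lambda>0$.

We first transfer Lemma~\ref{lem:ibp} to the sphere. For $F(z)=z^m$, its two sides are homogeneous in $g$ of degrees $2m$ and $2m-2$, and $\E\|g\|^{2m}=(d+m-1)\E\|g\|^{2m-2}$. So on the sphere,
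\[
(d-1)\E\tr F(x)+\E\tr xF'(x)=\E\sum_{a=1}^dD_F(X;X_a).
\]
Since the sphere is compact, this extends to every entire $F$ with $F(0)=0$. The sum on the right does not depend on the basis, so for each $\psi$ we may choose $\phi_1=\psi$. The first term is then $D_F(X;X)=\tr xF'(x)$, which leaves
\begin{equation}
(d-1)\E\tr F(x)=\E\sum_{a=2}^dD_F(X;X_a). \label{eq:sphere}
\end{equation}

Now take $F(z)=1-e^{-\lambda z}$, and define the positive numbers
\begin{align*}
P_B&=\E\sum_{a=2}^d\tr X_a^\dagger e^{-\lambda x}X_a=\E\tr\big[(k-x)e^{-\lambda x}\big],\\
P_C&=\E\sum_{a=2}^d\tr X_ae^{-\lambda y}X_a^\dagger=\E\tr\big[(k+d-1-y)e^{-\lambda y}\big],
\end{align*}
where we have used (\ref{eq:flat}). The spectrum of $x$ is that of $y$ together with $|B|-|C|=|C|(d-1)/k$ additional zeros. Hence
\[
P_B=|C|\big(k\ell+\ell'+d-1\big),\qquad P_C=|C|\big((k+d-1)\ell+\ell'\big).
\]
The left side of (\ref{eq:sphere}) is therefore $(d-1)|C|(1-\ell)=P_B-P_C>0$. On the right side, we use (\ref{eq:duhamel}) and H\"older's inequality with the weights $|\bra iX_a\ket j|^2$. This yields
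\[
P_B-P_C\leq\lambda\int_0^1P_B^sP_C^{1-s}\,ds=\frac{\lambda(P_B-P_C)}{\ln(P_B/P_C)}.
\]
Thus $P_B\leq e^\lambda P_C$, or equivalently,
\begin{equation}
(e^\lambda-1)\,\ell'+\big((k+d-1)e^\lambda-k\big)\,\ell\geq d-1. \label{eq:ode}
\end{equation}

For the cloner, $x=a_\psi^\dagger a_\psi$ and $y=a_\psi^\dagger a_\psi+1$, and the $X_a$ with $a\geq2$ preserve the occupation number of the mode $\psi$. So $P_B=e^\lambda P_C$, and its Laplace transform $\ell_0$ satisfies (\ref{eq:ode}) with equality. The difference $\ell-\ell_0$ vanishes at $\lambda=0$. By (\ref{eq:ode}), it has positive derivative wherever it is negative. It can therefore never become negative, and $\ell\geq\ell_0$.

For both channels, the mean eigenvalue of $y$ is $\bar y=(k+d-1)/d$. Applying (\ref{eq:mellin}) with $h(z)=1-e^{-z}$ now shows that the cloner minimizes $\E\tr\eta(y)/|C|$. Consequently,
\[
I(T;C)=\frac{\E\tr\eta(y)}{|C|\,\bar y}-\ln\bar y\geq\chi_k.
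\]
Since $I(T;B)\geq I(T;C)$ by (\ref{eq:diff}), the theorem follows from Proposition~\ref{prop:yhd} and Lemma~\ref{lem:cloners}. \qed

\vspace{.1in}
We have not determined $G_d(q)$ exactly at finite $d$, and the lower bound of Theorem~\ref{theo:main} becomes trivial when $q$ is close to $\ln d$. Theorem~\ref{theo:flat} suggests that $G_d(q_k)=\chi_k$ for every $k$. We do not know how to prove this without assuming flatness.

\appendices
\section{Proof of the scalar inequality}
Here we prove Lemma~\ref{lem:scalar}. We first establish two monotonicity properties.

\begin{lem}\label{lem:monotone}
On $(0,\infty)$, the function $z\beta(z)$ is nondecreasing and $\beta(z)/u(z)$ is nonincreasing.
\end{lem}
\noindent\emph{Proof.}
Since $z^2v(z)=e^z-1-z$, we have
\[
h(z):=z^2v(z)\mu(z)=\frac{1-(1+z)e^{-z}}{(1-e^{-z})^2}\cdot\bigg(\frac{1-e^{-z}}{1+\kappa(1-e^{-z})}\bigg)^2.
\]
Both factors are positive, and the second is increasing. The first is the derivative of $z/(1-e^{-z})=\frac z2+\frac z2\coth\frac z2$. That function is convex, because $(z\coth z)''=2(z\coth z-1)/\sinh^2z\geq0$. So $h$ is nondecreasing, and hence so is
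\[
z\beta(z)=(\kappa+1)\int_1^\infty h(zs)\,\frac{ds}{s^2}.
\]

For the second claim, use $\mu=e^{-z}p_B^2$ to write
\[
\frac{\beta'(z)}{u'(z)}=(\kappa+1)\,p_B(z)^2\,\frac{\int_0^1se^{-sz}\,ds}{\int_0^1s(1-s)e^{-sz}\,ds}.
\]
The factor $p_B^2$ is decreasing. The last fraction is the reciprocal of the mean of $1-s$ under the density proportional to $se^{-sz}$ on $[0,1]$. The derivative of that mean with respect to $z$ is a variance, so the fraction is decreasing too. Finally, $\beta(z)/u(z)$ is the average of $\beta'/u'$ over $[z,\infty)$ with the positive weight $-u'$, so it is nonincreasing. \qed

\vspace{.1in}
\noindent{\bf Proof of Lemma~\ref{lem:scalar}.}
Put $S=\sqrt{u(\delta)\beta(\ep)}-\sqrt{u(\ep)\beta(\delta)}$. From this definition and (\ref{eq:ids}),
\begin{align*}
2w(\delta)w(\ep)&=u(\delta)\beta(\ep)+u(\ep)\beta(\delta)-S^2,\\
u(\delta)+v(\delta)&=\big(\alpha(\delta)+\beta(\delta)\big)\big(1+(\kappa+1)\delta v(\delta)\big)+\big(1-p_B(\delta)\big)u(\delta),\\
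\kappa\ep\big(\alpha(\ep)+\beta(\ep)\big)&=1-p_B(\ep).
\end{align*}
Substituting these into the definition of $\Delta$ gives $\Delta=\Delta_1+\Delta_2-\kappa\ep S^2$, where
\begin{align*}
\Delta_1&=\alpha(\ep)-\alpha(\delta)+u(\delta)\big(p_B(\delta)-p_B(\ep)\big)
=\kappa\int_\delta^\ep\big(u(\delta)-u(z)\big)\mu(z)\,dz,\\
\Delta_2&=(\kappa+1)\delta v(\delta)\big(\alpha(\ep)-\alpha(\delta)\big)+\kappa\ep u(\ep)\big(\beta(\delta)-\beta(\ep)\big)\\
&=\kappa(\kappa+1)\int_\delta^\ep\big(\ep u(\ep)v(z)-\delta v(\delta)u(z)\big)\mu(z)\,dz.
\end{align*}
The integrals are oriented, so these formulas hold for either order of $\ep$ and $\delta$. Since $u$ is decreasing, $\Delta_1\geq0$. Since $u/v$ is decreasing, $v(\delta)u(z)\leq u(\delta)v(z)$ when $z\geq\delta$, and the reverse holds when $z\leq\delta$. In both cases,
\[
\Delta_2\geq\kappa\big(\ep u(\ep)-\delta u(\delta)\big)\big(\beta(\delta)-\beta(\ep)\big).
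\]
It remains to show that
\begin{equation}
\big(\ep u(\ep)-\delta u(\delta)\big)\big(\beta(\delta)-\beta(\ep)\big)\geq\max\{\ep,\delta\}\,S^2. \label{eq:last}
\end{equation}
This inequality is symmetric, so assume that $\delta\leq\ep$. Let $\rho=\sqrt{u(\delta)/u(\ep)}$ and $\sigma=\sqrt{\beta(\delta)/\beta(\ep)}$. By Lemma~\ref{lem:monotone},
\[
1\leq\rho\leq\sigma\leq\sqrt{\ep/\delta}.
\]
After division by $\ep u(\ep)\beta(\ep)$, the right side of (\ref{eq:last}) is $(\sigma-\rho)^2$, and the left side is
\[
\Big(1-\frac\delta\ep\rho^2\Big)(\sigma^2-1)
\;\geq\;\Big(1-\frac{\rho^2}{\sigma^2}\Big)(\sigma^2-1)
\;=\;\frac{(\sigma+\rho)(\sigma+1)}{\sigma^2}\,(\sigma-\rho)(\sigma-1)
\;\geq\;(\sigma-\rho)^2.
\]
This proves (\ref{eq:last}), and hence $\Delta\geq0$. \qed

\end{document}
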